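# Approximate λ Policy Iteration with Independent Errors: a Square-Root Law in λ

Claude

*Autonomous unpublished manuscript*

## Abstract

λ Policy Iteration interpolates between Value Iteration ($\lambda=0$) and Policy Iteration ($\lambda=1$). When each iteration makes an error of size at most $\sigma$, its asymptotic loss is known to be $O(\sigma/(1-\gamma)^2)$, whatever $\lambda$. We ask how much of this loss remains when the errors are independent and identically distributed over the iterations. We show that the worst-case expected loss is then, up to logarithmic factors,
$$\frac{\sigma\sqrt{\lambda+1-\gamma}}{(1-\gamma)^2},$$
uniformly in $\lambda\in[0,1]$. The upper bound holds for every finite Markov Decision Process and allows errors that are biased and correlated across states. Since the update is discontinuous for $\lambda>0$, its proof replaces contraction by an approximate commutation property. The lower bound holds on a deterministic chain with independent symmetric errors. In particular, for every fixed $\lambda>0$, zero-mean noise can be almost as harmful as an adversary.

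## 1 Introduction

The λ Policy Iteration algorithm of Bertsekas and Ioffe (1996) alternates between choosing a greedy policy and moving the value estimate part of the way towards the value of that policy. Scherrer (2013) analysed its approximate form and obtained a performance bound in which $\lambda$ does not appear. He also showed that the update is discontinuous as soon as $\lambda>0$, and is therefore not a contraction in any norm.

In that analysis the discontinuity complicates the proof but leaves no trace in the result. We ask whether it has a real cost when the errors are random. A contraction lets independent errors partly cancel. **How much of this cancellation survives when $\lambda>0$?**

We answer this question up to logarithmic factors. The algorithm behaves as if it averaged its errors over $1/(\lambda+1-\gamma)$ iterations and then accumulated these averages in the worst possible way. To our knowledge, these are the first matching bounds that describe the influence of $\lambda$ on the propagation of random errors in the control problem.

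Section 2 presents the algorithm and earlier work. Section 3 states the results and explains the ideas behind them. Sections 4 and 5 derive the upper and lower bounds from lemmas that are proved in the Appendices.

**Notations.** We write
$$H:=\frac1{1-\gamma},\qquad \rho:=\lambda+1-\gamma,\qquad \kappa:=1-\lambda\gamma .$$
The norm $\|\cdot\|$ is the max norm, and $u^+=\max(u,0)$. Inequalities between vectors are componentwise, and a scalar stands for the corresponding constant vector. Logarithms are natural.

## 2 Framework and Known Bounds

### 2.1 The Algorithm

Consider a Markov Decision Process (MDP) with $N$ states, finitely many actions and discount factor $\gamma\in(0,1)$. A policy $\pi$ has reward vector $r^\pi$, transition matrix $P^\pi$, Bellman operator $T^\pi v=r^\pi+\gamma P^\pi v$ and value $v^\pi$. The optimal value $v_*$ is the fixed point of $Tv=\max_\pi T^\pi v$. The operator $T$ is monotone, and $T(v+a)=Tv+\gamma a$ for every scalar $a$.

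Starting from a fixed $v_0$, Approximate λ Policy Iteration picks a policy $\pi_{k+1}$ that is greedy for $v_k$, meaning $T^{\pi_{k+1}}v_k=Tv_k$. Write $P_k=P^{\pi_k}$ and $T_k=T^{\pi_k}$, and let $b_k:=Tv_k-v_k$ be the **Bellman residual**. The update is
$$\Delta_k:=(I-\lambda\gamma P_{k+1})^{-1}b_k,\qquad w_{k+1}:=v_k+\Delta_k,\qquad v_{k+1}:=w_{k+1}+\epsilon_{k+1},$$
where $\epsilon_{k+1}$ is the **error**. Since $\Delta_k=b_k+\lambda\gamma P_{k+1}\Delta_k$, we have
$$w_{k+1}=Tv_k+\lambda\gamma P_{k+1}\Delta_k=T_{k+1}\big((1-\lambda)v_k+\lambda w_{k+1}\big).\tag{1}$$
Ties between greedy policies may be broken by any rule that does not use future errors.

### 2.2 Arbitrary Errors

**Proposition 1 (Performance of Approximate λPI; Scherrer, 2013).** *If $\|\epsilon_k\|\le\sigma$ for all $k$, then for every $\lambda\in[0,1]$,*
$$\limsup_{k\to\infty}\|v_*-v^{\pi_k}\|\le 2\gamma\sigma H^2 .$$

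This bound is attained for Policy Iteration (Bertsekas and Tsitsiklis, 1996, Example 6.4) and for Value Iteration (Scherrer and Lesner, 2012). Its analogue for Modified Policy Iteration is attained at every evaluation depth (Lesner and Scherrer, 2013). In these examples the error travels along a chain of states in step with the iteration counter. We borrow the graph of that chain in Section 5, but our errors have the same law at every iteration.

### 2.3 Random Errors

We work under the following assumption.

**Assumption A.** *The vectors $\epsilon_1,\epsilon_2,\dots$ are independent and identically distributed, and $\|\epsilon_k\|\le\sigma$.*

The errors need not be centred, and the components of one error vector may be dependent.

Thrun and Schwartz (1993) used additive noise of this kind to explain overestimation. Haskell et al. (2016) and Amortila et al. (2020) study sampled dynamic programming as an iteration of random operators. The latter point out that their coupling argument fails for optimistic policy iteration, because the operator changes with the greedy policy. Azar et al. (2012) and Vieillard et al. (2020) obtain cancellation of errors by regularizing the algorithm, whereas we leave it unchanged. Kearns and Singh (2000) study the influence of $\lambda$ on the evaluation of one fixed policy.

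A recent preprint (arXiv:2612.22753) shows that sampling can produce the $H^2$ amplification in fitted Q-iteration. The errors there depend on the current regression target, so they fall outside Assumption A.

## 3 Overview of the Results and Proof Ideas

**Proposition 2 (Performance under independent errors).** *Under Assumption A, for every MDP and every $\lambda\in[0,1]$,*
$$\limsup_{k\to\infty}\ \mathbb E\|v_*-v^{\pi_k}\|\le 120\,\sigma H^2\sqrt{\rho\,\log(eNH)} .$$

**Proposition 3 (Matching lower bound).** *There are absolute constants $c>0$ and $H_0$ with the following property. For all $H\ge H_0$, $\lambda\in[0,1]$ and $\sigma>0$, there exist*

- *a deterministic MDP with at most $H+1$ states and at most two actions per state, and*
- *errors satisfying Assumption A, with independent and symmetric components,*

*such that the algorithm, started from $v_0=v_*$ and breaking ties by a fixed order of the actions, satisfies*
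$$\limsup_{k\to\infty}\ \mathbb E\|v_*-v^{\pi_k}\|\ge \frac{c\,\sigma H^2\sqrt\rho}{\log^6H}.$$
*If moreover $\lambda\ge5\lceil\log H\rceil^4/H$, then for each $k\ge3H$, with probability at least $1-1/H$,*
$$\|v_*-v^{\pi_k}\|\ge \frac{c\,\sigma H^2\sqrt\rho}{\log^5H}.$$

For example, take $\lambda=H^{-a}$ with $a\ge0$. Over MDPs of size polynomial in $H$, the worst-case expected loss is
$$\sigma H^{\,2-\min(a,1)/2+o(1)} .$$
Every exponent between $3/2$ and $2$ occurs, and every fixed $\lambda>0$ has exponent $2$.

### 3.1 Why Contraction Is Not Enough

For $\lambda=0$, the iterate $v_k$ is a Lipschitz function of past errors, with geometrically decreasing constants. A concentration inequality then applies directly. For $\lambda>0$ this function is not even continuous.

One may try to treat the term $\lambda\gamma P_{k+1}\Delta_k$ in (1) as a perturbation of Value Iteration. The direct estimate multiplies the distance between the two trajectories by $\gamma(1+\lambda)/(1-\lambda\gamma)$ at each step. This is useful only for $\lambda<(1-\gamma)/(2\gamma)$.

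We instead apply concentration to short runs of Value Iteration, restarted from the iterates of λ Policy Iteration. Because the errors are exchangeable, such a run almost commutes with $T$. A deterministic argument then transfers this property to the negative part of the Bellman residual, over windows of about $1/\rho$ iterations.

### 3.2 How Zero-Mean Noise Accumulates

The informal mechanism behind Proposition 3 is as follows. Suppose a state can either move down a chain or stay in place at a cost. Staying is greedy when the estimate at the next state has just fallen fast enough. The estimate at the staying state then falls at a speed set by its cost.

Along $1/\lambda$ noisy states, the speed of a fall acquires fluctuations of order $\sigma/\sqrt\lambda$. A slightly higher cost selects the moments at which the fluctuation is favourable. The $\lambda$-term in (1) then spreads each such moment into a long period of fall at the higher speed, so the selection can be repeated.

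One round uses about $1/\lambda$ states, and about $\lambda H$ rounds fit within the horizon. The greedy policy ends up accepting a cost of order $\sigma H\sqrt\lambda$ per step.

## 4 Performance Bounds under Independent Errors

The quantity we control is
$$Y_k:=\|(-b_k)^+\|.$$
The first lemma is a scalar form of relations established by Scherrer (2013). Appendix A proves it for completeness.

**Lemma 4 (From the residual to the loss).** *If $\|\epsilon_k\|\le\sigma$ for all $k$, then*
$$b_{k+1}\ge(1-\lambda)\gamma P_{k+1}\Delta_k-2\sigma.\tag{2}$$
*Moreover, $\overline Y:=\limsup_k\mathbb EY_k$ is at most $2\sigma\kappa H$, and*
$$\limsup_k\ \mathbb E\|v_*-v^{\pi_k}\|\le H\big(\sigma+\overline Y/\kappa\big).\tag{3}$$

Let $F_iu:=Tu+\epsilon_i$ be one step of Value Iteration with the $i$-th error. For $j<t$, put $F_{j,t}:=F_t\circ\cdots\circ F_{j+1}$. Given a window length $m$, define the **commutation defect**
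$$\zeta_k:=\max_{k\le j<t\le k+m}\big\|\big(F_{j,t}Tv_j-TF_{j,t}v_j\big)^+\big\| .$$
The next two lemmas are proved in Appendices B and C.

**Lemma 5 (Decrease of the residual over a window).** *Suppose that $m\lambda\le(1-\lambda)/2$. For every error sequence with $\|\epsilon_k\|\le\sigma$, and every $k$,*
$$Y_{k+m}\le\frac{1+\gamma^m}{2}\,Y_k+2(\zeta_k+\sigma).$$

**Lemma 6 (Approximate commutation).** *Under Assumption A,*
$$\mathbb E\zeta_k\le2\sigma+2\sigma\sqrt{2m\log(Nm^2+1)} .$$
*If all the errors equal one fixed vector, then $\zeta_k\le2\sigma$.*

**Proof of Proposition 2.** If $\rho>1/4$, Lemma 4 bounds the loss by $3\sigma H^2\le6\sigma H^2\sqrt\rho$.

Suppose that $\rho\le1/4$, so that $H\ge4$ and $\kappa\ge3/4$. Take $m=\lfloor1/(3\rho)\rfloor$. Then
$$\frac1{6\rho}\le m\le\frac H3,\qquad \frac{m\lambda}{1-\lambda}\le\frac49,\qquad 1-\gamma^m\ge\frac mH-\frac{m^2}{2H^2}\ge\frac{5m}{6H}.$$
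Taking expectations in Lemma 5 gives
$$\overline Y\le\frac{24H}{5m}\,\sup_k\mathbb E(\zeta_k+\sigma).\tag{4}$$
Since $Nm^2+1\le(NH)^2$, Lemma 6 gives $\mathbb E(\zeta_k+\sigma)\le7\sigma\sqrt{m\log(NH)}$. Hence $\overline Y\le83\,\sigma H\sqrt{\rho\log(NH)}$. We conclude with (3) and $H\sqrt\rho\ge1$. ∎

The same argument covers a systematic bias. It does not require the values or the policies to converge.

**Corollary 7 (Performance under a constant error).** *If $\epsilon_k=\epsilon$ for all $k$ and $\|\epsilon\|\le\sigma$, then*
$$\limsup_k\|v_*-v^{\pi_k}\|\le120\,\sigma H^2\rho=120\,\sigma(H+\lambda H^2).$$

**Proof.** For $\rho>1/4$, use Lemma 4. Otherwise, $\zeta_k\le2\sigma$ and (4) give $\overline Y\le87\sigma H\rho$, and (3) applies. ∎

For small $\rho$, zero-mean noise can therefore be worse than every fixed bias of the same size, by a factor $\rho^{-1/2}$ up to logarithms.

## 5 A Matching Lower Bound

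By scaling, we take $\sigma=1$.

### 5.1 λ Policy Iteration on a Chain

The states are $0,1,\dots,N-1$. State $0$ is absorbing with reward $0$. Each state $i\ge1$ has an action *go*, which leads to $i-1$ with reward $0$. Some states, called **choice states**, also have an action *stay*. It loops at $i$ with reward $-\gamma^i\theta_i$, where $\theta_i>0$ is the **threshold** of $i$. Ties are broken in favour of *stay*.

We have $v_*=0$, and a policy that stays at $i$ loses $\gamma^i\theta_iH$ there. The errors vanish at state $0$ and at the choice states. We set $v_0=w_0=w_{-1}=\epsilon_0=0$. By (1), the estimates at state $i$ depend only on the errors at states $0,\dots,i$.

It is convenient to follow the **diagonals** $n=k-i$ of the space-time diagram. We say that state $i$ *stays* (or *goes*) *at $n$* if $\pi_{n+i}(i)$ is *stay* (or *go*). For $n\ge0$, define
$$x_i(n):=\gamma^{-i}\big[\gamma(1-\lambda)w_{n+i-1}(i)-\kappa\, w_{n+i}(i)\big],\qquad \xi_i(n):=\gamma^{-i}\epsilon_{n+i}(i),$$
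and, for $i\ge1$,
$$a_i(n):=\gamma^{1-i}\big[w_{n+i-1}(i)-w_{n+i-1}(i-1)\big].$$
The sequence $x_i$ is the speed of fall mentioned in Section 3.2. For a sequence $f$, put
$$Kf(n):=(1-\lambda)f(n)+\lambda f(n+1),\qquad \nabla f(n):=\gamma(1-\lambda)f(n-1)-\kappa f(n).$$

**Lemma 8 (Local rules).** *Fix $i\ge1$ and write $x=x_{i-1}$, $\xi=\xi_{i-1}$, $a=a_i$, $\theta=\theta_i$.*

*(a) If $i$ is a choice state, it stays at $n$ if and only if $a(n)-\xi(n)\ge\theta$.*

*(b) If $i$ goes at $n$, then*
$$a(n+1)=x(n+1)+\gamma(1-\lambda)\xi(n),\qquad x_i(n)=(1-\lambda)\big(a(n)-\kappa\xi(n)\big)+\lambda x(n+1).$$

*(c) If $i$ stays at $n$, then $x_i(n)=\theta$ and*
$$\kappa\big(a(n+1)-\theta\big)=\gamma(1-\lambda)\big(a(n)-\theta\big)+x(n+1)-\theta .$$

*(d) If $i$ goes at $n-1$ and at $n$, then $x_i(n)=Kx(n)+(1-\lambda)\nabla\xi(n)$.*

**Proof.** Rule (a) compares the two action values under $v_{n+i-1}$. The first equalities in (b) and (c) are Equation (1) at state $i$, for each of the two actions. The second equalities follow by substitution into
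$$\gamma x_i(n)-x(n+1)=\gamma(1-\lambda)a(n)-\kappa a(n+1),$$
which holds by definition. Rule (d) is (b) applied at $n-1$ and at $n$. ∎

### 5.2 The Construction

From now on $H$ is large. A quantity is **negligible** if it is $O(H^{-p})$ for every $p$, uniformly in $\lambda$ and $k$. Set
$$\ell=\lceil\log H\rceil,\quad L=\ell^4,\quad q=\frac1{200\ell},\quad \eta=H^{-2},\quad m=\max\Big(1,\Big\lfloor\frac1{2\rho}\Big\rfloor\Big),$$
and, when $\lambda>0$, $R=\lceil4L/\lambda\rceil$.

Above state $0$, the chain consists of consecutive **blocks**. In increasing order of index, a block contains:

1. $m$ **noisy states**, which can only go;
2. one choice state, the **test**;
3. $R$ choice states, the **relays**.

At a noisy state $i$, the error $\epsilon_k(i)$ is $\gamma^i$ times a $\mathcal N(0,\ell^{-2})$ variable clipped to $[-1,1]$. All these Gaussian variables are independent. Every choice state of the $b$-th block has threshold $bg$, where $g$ is defined as follows.

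Number the states of a block from $1$. The index $0$ then denotes the state just below the block, which has no error. Define
$$U:=(1-\lambda)\sum_{j=1}^{m-1}K^{m-1-j}\nabla\xi_j,$$
$$Z(n):=U(n)+\gamma(1-\lambda)\xi_m(n-1)-\xi_m(n),\qquad Z':=KU+(1-\lambda)\nabla\xi_m .$$
By Lemma 8(d), $x_m=K^mx_0+U$. For a test with threshold $\theta'$, Lemma 8 therefore gives two rules:

- **(T1)** If the test goes at $n-1$, it stays at $n$ if and only if $K^mx_0(n)+Z(n)\ge\theta'$.
- **(T2)** If it goes at $n-1$ and at $n$, then $x_{m+1}(n)=K^{m+1}x_0(n)+Z'(n)$.

Let $V$ be the variance that $Z(n)$ would have without clipping. Define $g$ by $\mathbb P(\mathcal N(0,V)\ge g)=q$. Appendix E.1 shows that
$$\frac1{8\ell\sqrt\rho}\le g\le m\qquad\text{and}\qquad\mathbb P(Z(n)\ge g)\ge q/3.\tag{5}$$

If $\lambda\ge5L/H$, we use $B=\lfloor\lambda H/(5L)\rfloor$ blocks, each of which has $m+1+R\le5L/\lambda$ states. Otherwise we use a single block and omit its relays.

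In both cases all state indices and all thresholds are at most $H$. In particular, $\gamma^i\ge1/4$. Equation (1) gives $\kappa\|w_{k+1}\|\le H+\gamma(1-\lambda)(\|w_k\|+1)$, so $\|w_k\|\le H(H+1)$ by induction. Consequently,
$$|x_i(n)-\theta|\le H^3\qquad\text{for all }i,\ n\text{ and }\theta\in[0,H].\tag{6}$$

### 5.3 Each Block Raises the Speed

The following deterministic lemma describes what the relays do. It is proved in Appendix D.

**Lemma 9 (Relays fill the gaps).** *In a block with threshold $\theta'$, write $y_j=x_{m+1+j}-\theta'$ for $0\le j\le R$.*

*(a) If $n\ge1$ and $y_0(n)\ge0$, then every relay stays at $n$.*

*(b) Let $1\le p<r\le p+L$. Suppose that $y_0(p)\ge0$, $y_0(r)\ge0$, and $y_0<0$ on $(p,r)$. Then $y_R\le0$ on $(p,r]$. Moreover, $y_R\ge-\eta$ on $(p,r]$, except possibly at one point of $(p,r)$.*

A **window** is now a set of $L$ consecutive diagonals. We call a sequence $x$ **$\theta$-regular** on an interval $I$ if

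- $x\le\theta$ on $I$, and
- each window in $I$ contains at most $L/(8(\ell+1))$ points where $x<\theta-\eta$.

Let $I_j$ denote $I$ with $jL$ points removed at each end. The next lemma is proved in Appendix E.

**Lemma 10 (Effect of one block).** *Let $k\ge3H$ and let $I\subset[k-2H,k+H]$ be an interval. Consider a block with threshold $\theta+g$. Outside an event of negligible probability, if $x_0$ is $\theta$-regular on $I$, then:*

*(a) every window in $I_1$ contains a diagonal at which all the relays stay;*

*(b) $x_{m+1+R}$ is $(\theta+g)$-regular on $I_2$.*

**Proof of Proposition 3.** Suppose first that $\lambda\ge5L/H$, and fix $k\ge3H$. At the absorbing state, $x\equiv0$ is $0$-regular on $[k-2H,k+H]$. Apply Lemma 10 to the $B$ blocks in turn. The total probability of failure is negligible, and the interval loses at most $2LB<H/2$ points at each end.

As $i$ runs over the relays of the last block, $k-i$ takes $R\ge L$ consecutive values in $[k-H,k]$. By Lemma 10(a), one of these relays stays at the diagonal $k-i$. In other words, $\pi_k$ stays at $i$. Since $B\ge\lambda H/(10L)$ and $\lambda\ge\rho/2$, Equation (5) yields
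$$\|v_*-v^{\pi_k}\|\ge\frac{BgH}4\ge\frac{H^2\sqrt\rho}{640\,\ell^5}.$$
This proves both claims in this case.

Suppose now that $\lambda<5L/H$. Then $x_0\equiv0$, so by (T1) and (5) the test stays at $n-1$ or at $n$ with probability at least $q/3$. For all large $k$, one of $\pi_{k-1}$ and $\pi_k$ thus has expected loss at least $qgH/24$. Since $\rho\le6L/H$, we have $g\ge H\sqrt\rho/(48\ell^5)$, and the claim follows. ∎

**Remark 11 (Ties are not the cause).** Fix a number of iterations, and lower each threshold $\theta_i$ by $\omega^{N-i}$, where $\omega\to0$. If all earlier decisions are held fixed, the estimates below state $i$ change by $O(\omega^{N-i+1})$. The advantage of *stay* at $i$ then increases by an amount of exact order $\omega^{N-i}$.

By induction, for each realization of the errors and all small enough $\omega$, every decision is unchanged and is now strict. With probability tending to one, the same policies are therefore generated over these iterations without any tie.

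## 6 Conclusion and Future Work

Under independent and identically distributed errors, the worst-case loss of λ Policy Iteration is $\sigma H^2\sqrt{\lambda+1-\gamma}$, up to logarithmic factors. This cost of increasing $\lambda$ is separate from the familiar growth in the variance of sampled returns, since the size of the errors was held fixed. It comes from the interaction between the greedy step and the partial evaluation. Being a worst-case statement, it does not say which $\lambda$ is best on a given problem.

Three questions remain open. We have not determined the correct logarithmic factors. Our lower bound uses errors that vanish at some states, and we have not shown that it persists when all states have the same error law. Finally, it would be useful to know which errors that depend on the current iterate have a small commutation defect, because Lemma 5 applies to them unchanged.

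# Appendices

## A Proof of Lemma 4 (from the residual to the loss)

Since $T\ge T_{k+1}$ and $T_{k+1}v_k=Tv_k$,
$$b_{k+1}\ge b_k+(\gamma P_{k+1}-I)(\Delta_k+\epsilon_{k+1})=(1-\lambda)\gamma P_{k+1}\Delta_k+(\gamma P_{k+1}-I)\epsilon_{k+1}.$$
This gives (2). The Neumann series gives $\Delta_k\ge-Y_k/\kappa$, so
$$Y_{k+1}\le\frac{(1-\lambda)\gamma}{\kappa}Y_k+2\sigma=\Big(1-\frac1{\kappa H}\Big)Y_k+2\sigma .$$
Hence $\overline Y\le2\sigma\kappa H$.

Let $D_k=\|(v_*-v_k)^+\|$. By (1),
$$D_{k+1}\le\gamma D_k+\lambda\gamma Y_k/\kappa+\sigma .$$
Also, $v^{\pi_{k+1}}=v_k+(I-\gamma P_{k+1})^{-1}b_k\ge v_k-HY_k$, so $\|v_*-v^{\pi_{k+1}}\|\le D_k+HY_k$. Taking expectations and using $1+\lambda\gamma/\kappa=1/\kappa$ proves (3). ∎

## B Proof of Lemma 5 (decrease of the residual over a window)

Shift the indices so that $k=0$. Put
$$\zeta=\zeta_0,\qquad M=\max_{0\le i\le m}Y_i,\qquad \nu=\frac\lambda{1-\lambda},$$
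so that $\nu m\le1/2$. Fix $t\le m$. Write $Q_i=\gamma^{t-i}P_tP_{t-1}\cdots P_{i+1}$, with $Q_t=I$. Let $0\le j<t$. We bound $Tv_t$ from below and $v_t$ from above, both in terms of $v_j$.

**Lower bound on $Tv_t$.** For $1\le i\le m$, we have $\Delta_{i-1}\ge-M/\kappa\ge-M/(1-\lambda)$. Equation (1) then gives $v_i\ge F_iv_{i-1}-\nu M$. Iterating this inequality and applying $T$, we get
$$Tv_t\ge TF_{j,t}v_j-\nu M\sum_{i=j+1}^t\gamma^{t-i}.$$
Let $A$ be the composition of the affine maps $u\mapsto T_iu+\epsilon_i$, for $i=j+1,\dots,t$. Its linear part is $Q_j$, and $Au\le F_{j,t}u$ for every $u$. By the definition of $\zeta$,
$$Tv_t\ge A(Tv_j)-\zeta-\nu M\sum_{i=j+1}^t\gamma^{t-i}.\tag{7}$$

**Upper bound on $v_t$.** By (1), $v_i=T_iv_{i-1}+\epsilon_i+\lambda\gamma P_i\Delta_{i-1}$. By (2), the last term is at most $\nu(b_i+2\sigma)$. Therefore
$$v_t\le Av_j+\nu\sum_{i=j+1}^t(Q_ib_i+2\sigma).\tag{8}$$

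**Combining the two bounds.** Subtracting (8) from (7) gives
$$b_t\ge Q_jb_j-\zeta-\nu\sum_{i=j+1}^t\big(Q_i(b_i+M)+2\sigma\big).\tag{9}$$
Fix a state $s$. For $0\le i\le t$, put
$$\varphi_i:=[Q_i(b_i+M)](s)\ge0,\qquad \Phi:=\max_{0\le i\le t}\varphi_i .$$
Since $\nu m\le1/2$, Equation (9) implies
$$\varphi_j\le b_t(s)+\gamma^{t-j}M+\zeta+\sigma+\Phi/2.\tag{10}$$
This also holds, trivially, for $j=t$. Maximizing over $j$, we obtain
$$\Phi/2\le b_t(s)+M+\zeta+\sigma .$$
Insert this into (10) with $j=0$, and use $\varphi_0\ge\gamma^t(M-Y_0)$. The result is
$$-\gamma^tY_0\le2b_t(s)+M+2(\zeta+\sigma).$$
Since $s$ was arbitrary,
$$Y_t\le\tfrac12(M+\gamma^tY_0)+\zeta+\sigma\qquad(0\le t\le m).\tag{11}$$
Maximizing over $t$ gives $M\le Y_0+2(\zeta+\sigma)$. Substituting this into (11) with $t=m$ proves the lemma. ∎

## C Proof of Lemma 6 (approximate commutation)

We use the bounded differences inequality (McDiarmid, 1989) in the following form. Let $W$ be a function of $d$ independent variables that changes by at most $C$ when one variable is changed. Then
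$$\mathbb E\,e^{z(W-\mathbb EW)}\le e^{z^2dC^2/8}\qquad\text{for all real }z.$$

Fix $j<t$ with $d=t-j\le m$. Condition on $v_j$, which is independent of $\epsilon_{j+1},\dots,\epsilon_t$. Define
$$G(e_1,\dots,e_d):=T\big(e_d+T(e_{d-1}+\cdots+T(e_1+Tv_j)\cdots)\big).$$
This map is $1$-Lipschitz in each argument, and
$$TF_{j,t}v_j=G(\epsilon_{j+1},\dots,\epsilon_t),\qquad F_{j,t}Tv_j=\epsilon_t+G(0,\epsilon_{j+1},\dots,\epsilon_{t-1}).$$
Consequently $F_{j,t}Tv_j-TF_{j,t}v_j\le2\sigma+W_{j,t}$, where
$$W_{j,t}:=G(\epsilon_t,\epsilon_{j+1},\dots,\epsilon_{t-1})-G(\epsilon_{j+1},\dots,\epsilon_t).$$
For constant errors, $W_{j,t}=0$. This proves the second claim.

Under Assumption A, a cyclic shift preserves the joint law of the errors, so $W_{j,t}$ has conditional mean zero. Changing one error changes each component of $W_{j,t}$ by at most $4\sigma$. Hence $\mathbb E\,e^{zW_{j,t}(s)}\le e^{2m\sigma^2z^2}$.

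There are at most $Nm^2$ triples $(j,t,s)$. For $z>0$, Jensen's inequality gives
$$\mathbb E\max_{j,t,s}W_{j,t}(s)^+\le\frac{\log(Nm^2+1)}z+2m\sigma^2z .$$
Optimizing over $z$ completes the proof. ∎

## D Proof of Lemma 9 (relays fill the gaps)

The state below a relay has no error. For relay $j$, put $\alpha=a_{m+1+j}-\theta'$. Lemma 8 gives three rules:

- **(R1)** The relay stays at $n$ if and only if $\alpha(n)\ge0$. In that case $y_j(n)=0$.
- **(R2)** If it goes at $n-1$, then $\alpha(n)=y_{j-1}(n)$. If it stays at $n-1$, then $\kappa\alpha(n)\ge y_{j-1}(n)$.
- **(R3)** If it goes at $n$, then $y_j(n)=(1-\lambda)\alpha(n)+\lambda y_{j-1}(n+1)$.

By (R1) and (R2), $y_{j-1}(n)\ge0$ implies that relay $j$ stays at $n$ and that $y_j(n)=0$. Part (a) follows by induction. We now prove (b).

**The diagonals at which the relays go form nested intervals.** Define
$$G_j=\{n\in(p,r):\text{relay }j\text{ goes at }n\},\qquad E_j=\{n\in(p,r):y_j(n)<0\}.$$
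Then $E_0=(p,r)$ and $E_j\subset G_j\subset E_{j-1}$. For $j\ge1$, the sequence $y_j$ vanishes on $[p,r]\setminus G_j$.

Suppose that $E_{j-1}$ is an interval. If $n\in G_j$ and $n+1\in E_{j-1}$, then $n+1\in G_j$ by (R2), and $y_j(n)<0$ by (R3). Thus $G_j$ is a final segment of $E_{j-1}$, and $E_j$ is either $G_j$ or $G_j$ without its last point. By induction, $G_1\supset\dots\supset G_R$ are intervals, possibly empty.

**Upper bound.** Let $j\ge1$ and $n\in(p,r]$, and suppose that $y_j(n)>0$. Then $n\in G_j$, so $n<r$ and $\alpha(n)<0$. By (R3), $y_{j-1}(n+1)>0$. Repeating this argument shows that $y_R(n)>0$ forces $n+R\le r$. This is impossible because $R\ge L\ge r-p$.

**Lower bound.** If $G_R$ is empty, then $y_R=0$ on $(p,r]$. Otherwise let $n_0=\min G_R$, so that $y_R=0$ on $(p,n_0)$. Put $u_j=(-y_j)^+$, and consider $n\in(n_0,r)$ and $j\ge1$.

If $n\notin G_j$, then $u_j(n)=0$. If $n\in G_j$, then $n-1\in G_j$ as well, because $G_j$ is an interval containing $n_0$. In that case $y_j(n)=Ky_{j-1}(n)$. In both cases,
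$$u_j(n)\le Ku_{j-1}(n).$$
Moreover, $u_j(r)=0$ for all $j$, and $u_0\le H^3$ by (6). By induction on $j$,
$$u_j(n)\le H^3\,\mathbb P\big(n+\mathrm{Bin}(j,\lambda)<r\big).$$
Since $R\lambda\ge4L$, Chernoff's bound gives $u_R(n)\le H^3e^{-L}\le\eta$. Only $n_0$ can be exceptional. ∎

## E Proofs of Equation (5) and Lemma 10 (effect of one block)

### E.1 The Noise Seen by a Test

**Variances.** In the linear form $Z(n)$, the coefficients attached to each noisy state have absolute sum at most $2$. The coefficient of $\xi_m(n)$ is $-1$. For $j<m$, the coefficient of $\xi_j(n-1)$ is
$$\gamma(1-\lambda)^{m+1-j}\ge\gamma(1-m\lambda)\ge1/4,$$
because $m\lambda\le1/2$ whenever $m\ge2$. Hence
$$\frac m{16\ell^2}\le V\le\frac{4m}{\ell^2}.$$
We also have $\sqrt V\le g\le\sqrt{2V\log(1/q)}$ and $m\ge1/(4\rho)$. The bounds on $g$ in (5) follow.

Without clipping, $Z'(n)$ has variance at most $V$. Indeed, $U$ is stationary and independent of $\xi_m$, and averaging by $K$ does not increase its variance. The two coefficients of $\xi_m$ are no larger in absolute value in $Z'$ than in $Z$.

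**Truncation.** We have $K^df(n)=\mathbb Ef(n+\mathrm{Bin}(d,\lambda))$. For $d\le m+1$ we have $d\lambda\le2$, and so
$$\mathbb P\big(\mathrm{Bin}(d,\lambda)\ge\ell\big)\le2^\ell/\ell!,\tag{12}$$
which is negligible.

Define $\tilde Z(n)$ and $\tilde Z'(n)$ from $Z(n)$ and $Z'(n)$ by using the unclipped Gaussians and deleting all terms on diagonals beyond $n+\ell$. By (12), the deleted coefficients have negligible absolute sum. These variables have three properties.

- **(P1)** The pair $(\tilde Z(n),\tilde Z'(n))$ depends only on the Gaussians of this block on the diagonals $n-1,\dots,n+\ell$. The pairs in one residue class modulo $\ell+2$ are therefore independent of each other and of $x_0$.

- **(P2)** Outside an event of negligible probability, $|Z-\tilde Z|\le\eta$ and $|Z'-\tilde Z'|\le\eta$ on any given interval of length $O(H)$. Indeed, only $O(H^2)$ Gaussians are involved, and each is clipped with probability at most $2e^{-\ell^2/2}$.

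- **(P3)** We have
$$\mathbb P\big(\tilde Z(n)\ge g+3\eta\big)\ge q/2,\qquad\mathbb P\big(\max(\tilde Z(n),\tilde Z'(n))\ge g-2\eta\big)\le4q .$$
Indeed, both variables are centred Gaussians of variance at most $V$, the variance of $\tilde Z(n)$ differs negligibly from $V$, and $\eta/\sqrt V\le4\ell/H^2=o(q)$.

Properties (P2) and (P3) give the last assertion of (5).

### E.2 Proof of Lemma 10

Condition on $x_0$ and assume that it is $\theta$-regular on $I$. We discard the negligible event of (P2).

For $n\in I_1$, Equations (6) and (12) give
$$K^mx_0(n)\le\theta+\eta,\qquad K^{m+1}x_0(n)\le\theta+\eta.\tag{13}$$
Call $n\in I_1$ **clean** if $x_0\ge\theta-\eta$ on $[n,n+\ell]$. For a clean $n$, the same two equations give
$$K^mx_0(n)\ge\theta-2\eta.\tag{14}$$
Put $y_0=x_{m+1}-\theta-g$. Call $n$ **high** if $y_0(n)\ge0$. Call it an **onset** if it is high and $n-1$ is not.

**Step 1: every window in $I_1$ contains a high point.** Let $J\subset I_1$ be a window. By regularity, $J$ and the next window together contain at most $L/(4(\ell+1))$ points where $x_0<\theta-\eta$. So at most $L/4$ points of $J$ are not clean.

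Remove these points, and also the first point of $J$. At least $L/2$ points remain, and at least $L/(2(\ell+2))$ of them lie in one residue class modulo $\ell+2$. By (P1) and (P3), the probability that none of these satisfies $\tilde Z(n)\ge g+3\eta$ is at most
$$\exp\Big(-\frac{qL}{4(\ell+2)}\Big)=e^{-\Omega(\ell^2)} .$$
At a point $n$ that does satisfy it, (14) and (P2) give $K^mx_0(n)+Z(n)\ge\theta+g$. By (T1), the test stays at $n-1$ or at $n$. Both points belong to $J$, and $y_0=0$ wherever the test stays.

A union bound over the $O(H)$ windows completes this step. Together with Lemma 9(a), it proves (a).

**Step 2: onsets are rare.** Let $n\in I_1$ be an onset. The test goes at $n-1$, because $y_0(n-1)<0$. If it stays at $n$, then (T1) and (13) give $Z(n)\ge g-\eta$. If it goes at $n$, then (T2) and (13) give $Z'(n)\ge g-\eta$. In both cases,
$$\max(\tilde Z(n),\tilde Z'(n))\ge g-2\eta .$$

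A window meets each residue class in at most $h=\lceil L/(\ell+2)\rceil$ points. By (P1), (P3) and Chernoff's bound, the probability that more than $8qh$ of them satisfy the last inequality is at most $e^{-4qh/3}=e^{-\Omega(\ell^2)}$. Outside a negligible event, every window in $I_1$ therefore contains at most
$$8q(L+\ell+2)\le\frac L{16(\ell+1)}$$
onsets.

**Step 3: the output is regular.** By Step 1, each $n\in I_2$ lies in an interval $(p,r]$, where $p$ and $r$ are consecutive high points of $I_1$ and $r-p\le L$. By Lemma 9(b), $x_{m+1+R}\le\theta+g$ on this interval. The same lemma shows that the interval contains at most one point where $x_{m+1+R}<\theta+g-\eta$. Such a point can exist only if $r>p+1$, that is, only if $r$ is an onset.

The exceptional points of a window $J\subset I_2$ thus correspond to distinct onsets lying in $J$ or in the next window. By Step 2 there are at most $L/(8(\ell+1))$ of them. This proves (b). ∎
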